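# Detecting Sublinear Epidemics on Every Bounded-Degree Network from Sparse, Adversarial Reports

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A snapshot of sick nodes may come from an epidemic on a known network, or from a sickness that strikes at random. Milling, Caramanis, Mannor and Shakkottai showed that the two can be told apart when an adversary adds $f<1$ false reports per true report, provided the epidemic stays inside one ball holding a small enough share of the network. On Ramanujan expanders, their condition allows only $n^a$ infected nodes out of $n$, for a fixed $a<1$. We remove the need for such a ball.

Consider a single-source susceptible-infected epidemic of expected size $K=o(n)$ on any connected graph of maximum degree $\Delta$. We give a randomized polynomial-time test that succeeds for every fixed $f<1$, provided the number $m$ of true reports satisfies $m=\omega(\log n)$ and $m\ge K(K/n)^c$. Here $c>0$ is a small constant depending only on $\Delta$. The adversary may also choose which infected nodes report. Two converses show that sublinear size is needed to tolerate every $f<1$, and that the bound $K(K/n)^c$ is optimal in the worst case up to the value of $c$.

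**Keywords:** epidemic process, network inference, adversarial noise

## 1. INTRODUCTION

An operator who sees abnormal behavior on some devices must decide whether something is passing from device to device or whether the faults are unrelated. A health agency faces the same decision with self-reported symptoms. In both cases most affected nodes stay silent, and many reports are wrong. With malware, the wrong reports may be placed by an attacker who wants to hide an outbreak or to fake one.

Milling, Caramanis, Mannor and Shakkottai [12] gave a test for this setting. Their Median Ball Algorithm looks for one ball of the graph that holds most of the reports. It tolerates any fixed fraction of adversarial reports below one half, as long as the ball containing the epidemic is small compared with the network. On a grid this is a mild requirement. On a well-connected network, a few fast chains of infection make that ball cover nearly everything while almost all nodes are still healthy.

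We show that the number of infected nodes can replace the volume of the enclosing ball. The key fact is that an epidemic of expected size $K$, on any bounded-degree graph, is covered by one set that can be predicted from its source, together with far fewer than $K$ balls. The total size of this cover is not much larger than $K$. A random sample of nodes admits no such cover, and an adversary who controls fewer than half of the reports cannot supply one.

### 1.1 Related Work

The result we improve is Theorem 2 of [12]. Let $s$ bound the speed of the epidemic, and suppose balls of radius $b(x)$ have fewer than $xn$ nodes. That theorem gives detection at time $t$ if $f<1$, there are $\omega(\log n)$ reports, and
$$st<b\!\left(\frac{1-f}{2(1+f)}\right).\tag{1}$$
Theorem 3 of [12] shows that $f=1$ cannot be tolerated, and Theorem 4 there treats random false positives.

The same authors study the problem without false positives in [13], and give a local test for weighted networks with false positives and unknown edges in [14]. Meirom et al. [11] tolerate an overwhelming number of uniformly random false positives, assuming that enough infected nodes have fully infected neighborhoods. Khim and Loh [7] develop permutation tests under random censoring. Scan tests for an anomalous cluster in independent noise are analyzed in [1]. We know of no earlier guarantee against adversarial reports that covers sublinear epidemics on all bounded-degree graphs with a polynomially small reporting rate.

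Several ideas in our proofs come from elsewhere. Covering a random object by a small set with a short description follows the container method [2, 18], and Lemma 2 is a sample compression argument [8]. The Gaussian analogue of Lemma 1 follows from Ehrhard's inequality [4]. Versions for exponential variables in [16] concern convex functions, whereas passage times are concave. Our proof rescales a perturbation and then applies convexity, as Chen [3] does in Gaussian space, using the coordinatewise Knothe–Rosenblatt transport familiar from [19]. The reduction to minimum cut is classical [17]. Theorem 4 uses spectral bounds for nonbacktracking walks, as in [9].

### 1.2 Main Contributions

- **Structure of an Epidemic.** On every connected bounded-degree graph, we cover the infected set by one predictable set and a small number of balls (Theorem 1). No assumption on volume growth is needed.

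- **Algorithm.** The Neighbor Ball Algorithm uses simulation and minimum cuts. It needs the graph, the bound $f$ and a margin $\varepsilon$. It does not need the source, the infection rate, the time or the size of the epidemic.

- **Adversarial False Positives.** For every fixed $f<1$, the algorithm succeeds if $K=o(n)$, $m=\omega(\log n)$ and $m\ge K(K/n)^c$ (Theorem 2). It also succeeds under (1), so Theorem 2 contains the guarantee of [12]. On 6-regular Ramanujan graphs of large girth, (1) forces $K<\sqrt n$, whereas Theorem 2 reaches every $K=o(n)$ given enough reports.

- **Converses.** An epidemic that reaches $\alpha n$ nodes can be hidden whenever $f>1-\alpha$ (Theorem 3). The exponent $c$ cannot exceed an explicit constant, however small $f>0$ is (Theorem 4).

- **Random False Positives.** Under the same conditions on $K$ and $m$, any fixed ratio of uniformly random false positives is tolerated (Theorem 5).

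We do not determine the best $c$. Our proof gives a very small value, of order $\Delta^{-3}$, while the converse gives an upper bound of order $1/\log\Delta$. Our condition uses the expected size, so it is conservative when rare large outbreaks dominate the mean. We do not treat the mixed infections of [12].

## 2. MODEL AND ALGORITHM

### The Infection Process

Let $G=(V,E)$ be connected, with $n$ nodes and maximum degree at most a fixed $\Delta\ge3$. Write $B(v,r)$ for the ball of radius $r$ about $v$ in the graph distance. The abbreviation *whp* means with probability tending to 1 as $n\to\infty$.

We use the susceptible-infected (SI) model of [12], with the rate scaled to 1. The edges carry independent $\mathrm{Exp}(1)$ weights, and $T(U,v)$ is the least weight of a path from the set $U$ to the node $v$. The source $o$ is independent of the weights and has an arbitrary distribution. Node $v$ is infected at time $T_v=T(\{o\},v)$, along the minimizing path. These paths form a tree rooted at $o$, which defines ancestors and descendants.

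Let $S_\tau=\{v:T_v\le\tau\}$. The snapshot is taken at a deterministic time $t=t(n)$, and
$$K=\mathbb E|S_t|.$$
At any stopping time, the process restarts from the current infected set with fresh weights. We write $\Gamma_h$ for a sum of $h$ independent $\mathrm{Exp}(1)$ variables, so that
$$P(\Gamma_h\le y)\le e^{\theta y}(1+\theta)^{-h}\qquad(\theta\ge0).\tag{2}$$

### The Reporting Process

Let $X$ be the set of true reports. Under an *epidemic*, $X$ may be any subset of $S_t$. Under a *random sickness*, $X$ is a uniformly random subset of $V$ given its size. We observe a set $R\supseteq X$ with $|R|\le(1+f)|X|$.

The false positives $R\setminus X$ are chosen by an adversary who sees everything, including the algorithm's random choices. Under an epidemic, the adversary may choose $X$ as well. A Type I error labels a random sickness an epidemic, and a Type II error does the opposite.

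### 2.1 Graphs

The difficulty with general graphs is that balls can grow very irregularly. A long path may end in a huge tree, so enlarging a radius by a constant factor can change the volume enormously. Our first lemma lets us afford such enlargements. It says that if a node has some chance of being infected ahead of schedule, then it has a polynomially related chance of being much further ahead.

**LEMMA 1.** *Let $T:[0,\infty)^k\to\mathbb R$ be concave, and nondecreasing and 1-Lipschitz in each coordinate. Let $w$ have independent $\mathrm{Exp}(1)$ coordinates. Let $\mu\ge2$, $\rho\ge1$ and $r\ge8\rho\mu$. If*
$$P(T(w)\le x)\le\tfrac12\quad\text{and}\quad P(T(w)\le x-r)\ge e^{-\mu},$$
*then $P(T(w)\le x-\rho r/2)\ge e^{-10\rho^2\mu}$.*

PROOF. Put $\theta=4\mu/r\le1/(2\rho)$ and $h=\min\{(x-T)_+,r\}$. Let $\nu$ have density $e^{\theta h}/Z$ with respect to the law $P$ of $w$. Since $Z\ge e^{3\mu}$ and $\theta h\le4\mu$, the relative entropy satisfies $D(\nu\|P)\le\mu$. Also
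$$\nu(T>x-r/2)\le e^{2\mu}/Z<\tfrac14 .$$

We now couple $\nu$ to $P$. Under $\nu$, given the first $i-1$ coordinates, coordinate $i$ has density proportional to $e^{-y}g(y)$. The monotonicity and Lipschitz assumptions give $e^{-\theta z}\le g(y+z)/g(y)\le1$ for $z\ge0$. Its hazard rate is therefore continuous and satisfies
$$\Big(\int_0^\infty e^{-z}\,\frac{g(y+z)}{g(y)}\,dz\Big)^{-1}\in[1,1+\theta].$$
Define $w'_1,w'_2,\dots$ in turn, taking $w'_i$ to be the point where the cumulative hazard given $w'_1,\dots,w'_{i-1}$ equals $w_i$. Then $w'$ has law $\nu$, and $\xi_i=1-\partial w'_i/\partial w_i$ lies in $[0,\theta]$.

For $s\in\{1,\rho\}$, let $w^s=w+s(w'-w)$, with law $\nu_s$. Coordinate $w^s_i$ depends only on $w_1,\dots,w_i$. It vanishes at $w_i=0$ and has derivative $1-s\xi_i\in[\frac12,1]$ in $w_i$. So $w\mapsto w^s$ is a triangular bijection of the orthant, and a change of variables gives
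$$D(\nu_s\|P)=\sum_i\mathbb E\big[w^s_i-w_i-\ln(1-s\xi_i)\big]=\sum_i\mathbb E\big[-s\xi_i-\ln(1-s\xi_i)\big].$$
The second equality uses $\mathbb E\psi(w_i)=\mathbb E\psi'(w_i)$ for Lipschitz $\psi$ with $\psi(0)=0$. On $[0,\frac12]$ we have $y^2/2\le-y-\ln(1-y)\le y^2$. Hence
$$D(\nu_\rho\|P)\le2\rho^2D(\nu\|P)\le2\rho^2\mu .$$

With probability at least $\frac14$, both $T(w)>x$ and $T(w')\le x-r/2$ hold. Since $w'=(1-1/\rho)w+w^\rho/\rho$, concavity then gives
$$T(w^\rho)\le\rho T(w')-(\rho-1)T(w)\le x-\rho r/2 .$$
So the event $\mathcal E=\{T\le x-\rho r/2\}$ has $\nu_\rho(\mathcal E)\ge\frac14$. The entropy inequality $\nu_\rho(\mathcal E)\ln(1/P(\mathcal E))\le D(\nu_\rho\|P)+\ln2$ yields $\ln(1/P(\mathcal E))\le8\rho^2\mu+4\ln 2\le10\rho^2\mu$. □

The passage time $T(U,v)$ is a minimum of sums of weights, so Lemma 1 applies to it. From now on, fix
$$\beta=6\Delta,\qquad\rho=40\beta,\qquad C=(5\Delta+21)\rho^2,\qquad c=\frac1{4C}.$$

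**THEOREM 1. [Covering an Epidemic]** *Fix the source $o$, and let $\lambda\ge2$. Put $t'=t+5\rho^2\lambda$, $\eta=\frac12e^{-20\rho^2\lambda}$ and*
$$A^*=\{v:P(v\in S_{t'})\ge\eta\}.$$
*There is a random set of centers $F\subseteq V$, with random radii $(R_a)_{a\in F}$, such that:*

*(i) $S_t\subseteq A^*\cup\bigcup_{a\in F}B(a,R_a)$;*

*(ii) $\mathbb E|F|\le(\Delta+1)(\Delta+2)Ke^{-\lambda}$;*

*(iii) $\mathbb E\big|\bigcup_{a\in F}B(a,5R_a)\big|\le\mathbb E|S_{t'}|/\eta\le Ke^{C\lambda}$.*

PROOF. Write $\Phi(U,v,x)=P(T(U,v)\le x)$. For any horizon $h$, the process $\tau\mapsto\Phi(S_\tau,v,h-\tau)$ on $[0,h]$ is the conditional probability that $v\in S_h$, given the history up to time $\tau$. It is a right-continuous martingale, and it is nonincreasing between infections.

By Harris's inequality [5], decreasing events of independent weights are positively correlated. Combining this with Markov's inequality along a shortest path from $a$ to $v$ gives
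$$\Phi(U,v,x+y)\ge\tfrac12\Phi(U,a,x)\qquad\text{whenever }y\ge2\operatorname{dist}(a,v).\tag{3}$$

*Step 1: activation.* Call $v$ a *core* node if $P(v\in S_t)\ge e^{-\lambda}$. There are at most $Ke^\lambda$ core nodes, and they include $o$. A *rim* node is a non-core node with a core neighbor.

Every rim node $a$ is *activated* at time $\sigma_a=0$. Any other non-core node $a$ is activated at the first time $\sigma_a\le t$ at which $\Phi(S_\tau,a,t-\tau)$ reaches $e^{-\lambda}$, if there is such a time. Every non-core node of $S_t$ is activated no later than its infection. By the maximal inequality, a node $a$ outside the core and rim is activated with probability at most $e^\lambda P(a\in S_t)$. So the expected number of activated nodes is at most $(\Delta+1)Ke^\lambda$.

If $a$ is activated at time $\sigma=\sigma_a$, then
$$\Phi(S_\sigma,b,t-\sigma)\ge e^{-\lambda}\quad\text{for some }b\in B(a,1),\tag{4}$$
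$$\Phi(S_\sigma,a,t-\sigma-1)\le\tfrac12.\tag{5}$$
Both are immediate for rim nodes. For other nodes, (4) holds with $b=a$. Moreover, $\sigma$ is a time at which the infected set grows from some $U$ to $U\cup\{v\}$, across an edge $e$, and $\Phi(U,a,t-\sigma)\le e^{-\lambda}$. Now $T(U,a)\le w_e+T(U\cup\{v\},a)$, and the two terms on the right are independent. Therefore
$$(1-e^{-1})\,\Phi(S_\sigma,a,t-\sigma-1)\le e^{-\lambda},$$
which gives (5).

For an activated node $a$, let $r_a$ be the least $r\ge0$ with
$$\Phi(S_\sigma,a,t-\sigma-1-r)\le e^{-2\lambda}.$$
If $a\in S_\sigma$, then (5) forces $t-\sigma-1<0$, so $r_a=0$. Otherwise $T(S_\sigma,a)$ has a continuous law. Thus equality holds at $r=r_a$ whenever $r_a>0$. Set
$$R_a=\beta(1+r_a)+\lambda .$$

*Step 2: few nodes are marked.* Call an activated node $a$ *early* if $T_a\le t-1-r_a$. Given the history at $\sigma_a$, this has probability at most $e^{-2\lambda}$. So the expected number of early nodes is at most $(\Delta+1)Ke^{-\lambda}$.

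Call $a\in S_t$ *fast* if it has a descendant $u$, lying $h\ge1$ generations below it, with $h\ge\beta(T_u-T_a)+\lambda$. Given the history at time $T_a$, a union bound over paths and (2) bound the probability of this by
$$\sum_{h\ge1}\Delta^hP\Big(\Gamma_h\le\frac{h-\lambda}\beta\Big)\le e^{-\lambda}\sum_{h\ge1}\Big(\frac{e\Delta}{1+\beta}\Big)^h\le e^{-\lambda}.$$
So the expected number of fast nodes is at most $Ke^{-\lambda}$.

*Mark* every early or fast node. Let $F$ consist of the non-core nodes of $S_t$ that are marked or have a marked neighbor. This gives (ii).

*Step 3: the enlarged balls are small.* We claim that every activated node $a$ satisfies
$$\Phi(S_{\sigma_a},v,t'-\sigma_a)\ge\eta\qquad\text{for all }v\in B(a,5R_a).\tag{6}$$

Suppose first that $r_a<16\rho\lambda$. Then $2(5R_a+1)\le162\beta\rho\lambda\le t'-t$. By (3) and (4), the left side of (6) is at least $e^{-\lambda}/2\ge\eta$.

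Suppose instead that $r_a\ge16\rho\lambda$. Apply Lemma 1 with $\mu=2\lambda$, $r=r_a$ and $x=t-\sigma_a-1$, using (5). Since $\rho/2=20\beta$, we obtain
$$\Phi(S_{\sigma_a},a,x-20\beta r_a)\ge e^{-20\rho^2\lambda}.$$
In this case $5R_a\le10\beta r_a$, so (3) gives $\Phi(S_{\sigma_a},v,x)\ge\eta$. This proves (6).

By (6), a node $v$ belongs to the union in (iii) only if the martingale $\Phi(S_\tau,v,t'-\tau)$ reaches $\eta$. That event has probability at most $P(v\in S_{t'})/\eta$. Summing over $v$ gives the first inequality in (iii). New infections occur at rate at most $\Delta|S_\tau|$, so $\mathbb E|S_{t'}|\le Ke^{\Delta(t'-t)}$, which gives the second.

*Step 4: every infected node is covered.* The core lies in $A^*$. By (6), so does $B(a,R_a)$ for every rim node $a$.

Let $u\in S_t$ be a non-core node. If $u$ is marked, then $u\in F$. Otherwise, let $b$ be the last core or marked node on the infection path from $o$ to $u$, and let $a$ be the next node on that path. Then $a$ is activated and is neither early nor fast, so
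$$\operatorname{dist}(a,u)\le\beta(t-T_a)+\lambda\le R_a .$$
If $b$ is a core node, then $a$ is a rim node and $u\in A^*$. If $b$ is marked, then $a\in F$. This proves (i). □

The next lemma shows that a random sickness cannot be concentrated on sets of this form. For $\varepsilon\in(0,1)$, fix $\gamma=\gamma(\varepsilon)\in(0,1)$ with $2\gamma\ln(2e/\gamma)\le\varepsilon^2/4$. In particular, $\gamma\le\varepsilon/2$.

**LEMMA 2.** *Let $\mathcal A$ be a fixed family of subsets of $V$, and let $X$ be a uniformly random $m$-subset of $V$. With probability at least $1-n|\mathcal A|e^{-\varepsilon^2m/4}$, the following holds. Every set $U$ that is the union of a member of $\mathcal A$ and at most $\gamma m$ balls centered in $X$ satisfies*
$$|X\cap U|\le m|U|/n+\varepsilon m .$$

PROOF. Fix $A\in\mathcal A$, a set $Z=\{z_1,\dots,z_k\}$ with $k\le\gamma m$, and integers $y_1,\dots,y_k\ge0$ with sum at most $m$. Condition on $Z\subseteq X$, and inspect the nodes of $V\setminus Z$ one at a time, as follows. First inspect those in $A$. In phase $j=1,\dots,k$, inspect new nodes in order of distance from $z_j$, breaking ties by a fixed rule, until $y_j$ further members of $X$ are found or no nodes remain. Finally inspect the rest.

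Each choice depends only on earlier outcomes. The outcomes therefore form a uniformly random arrangement of $m-k$ successes in $n-k$ positions. Call the inspection *bad* if, for some $u$, the first $u$ positions hold more than $mu/n+\varepsilon m/2$ successes. By Hoeffding's inequality for sampling without replacement [6], this has probability at most $ne^{-\varepsilon^2m/2}$.

Suppose $U=A\cup B_1\cup\dots\cup B_k$ violates the conclusion, where we may assume the centers $z_j$ are distinct. Let $y_j$ count the members of $X\setminus Z$ that lie in $B_j$ but not in $A\cup B_1\cup\dots\cup B_{j-1}$. By induction on $j$, the first $k$ phases stay inside $U$ and find all of $(X\cap U)\setminus Z$. Since $k\le\varepsilon m/2$, this inspection is bad.

The probabilities $P(Z\subseteq X)$ sum to $\binom mk$ over the $k$-sets $Z$, and there are $\binom{m+k}k$ choices of $(y_j)$. A union bound completes the proof, because
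$$\sum_{k\le\gamma m}\binom mk\binom{m+k}k\le(2e/\gamma)^{2\gamma m}\le e^{\varepsilon^2m/4}.\qquad\square$$

### 2.2 Algorithm

The algorithm searches for a cover of the kind given by Theorem 1. It learns the set $A^*$ by simulation, and it reads the balls off the distances between reports.

Before seeing the reports, it builds a *dictionary* $\mathcal A$. From each node of $G$, it simulates $J=n^2$ independent epidemics. For each starting node and each $j\le J$, it sorts the nodes by the $j$-th smallest of their $J$ infection times. The dictionary contains the nonempty initial segments of all these orders, together with all balls of $G$. Thus $|\mathcal A|\le2n^4$.

**Algorithm 1: Neighbor Ball Algorithm**

**Parameters:** $f\in[0,1)$, $\varepsilon\in(0,1-f)$, and $M=\lceil2/\gamma(\varepsilon)\rceil$.
**Input:** graph $G$; set of reports $R$.
**Output:** Epidemic or Random.

1. If $|R|<M$, return Random.
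2. For each $i\in R$, let $\ell_i$ be the least radius with $|B(i,\ell_i)\cap R|\ge M$.
3. Compute
$$W=\min_{A\in\mathcal A,\ I\subseteq R}\left\{(1+f)\frac{|R\setminus(A\cup I)|}{|R|}+\frac1n\Big|A\cup\bigcup_{i\in I}B(i,2\ell_i)\Big|\right\}.$$
4. If $W<1-\varepsilon$, return Epidemic. Otherwise return Random.

The first term of $W$ charges for reports left unexplained, and the second charges for the volume used to explain the others.

For fixed $A$, the minimum over $I$ is a minimum cut problem. Join a source terminal to each $i\in R\setminus A$ with capacity $(1+f)/|R|$. Join $i$ to a separate copy of each node of $B(i,2\ell_i)\setminus A$ with infinite capacity, using one copy per node. Join each copy to a sink with capacity $1/n$. The minimum cut value plus $|A|/n$ is the required minimum. Hence the algorithm runs in polynomial time.

## 3. FALSE POSITIVES

**Adversarial False Positives:** We now state the main result.

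**THEOREM 2. [Adversarial False Positives]** *Let $G$ be connected with maximum degree at most $\Delta$. Fix $f\in[0,1)$ and $\varepsilon\in(0,1-f)$. Suppose that $|X|\ge m$ whp under both hypotheses, where $m=\omega(\log n)$. Suppose also that one of the following holds:*

*(a) $K=o(n)$ and $m\ge K(K/n)^c$;*

*(b) for some fixed $\delta>\varepsilon$, the set $S_t$ lies whp in a ball with at most $(1-f-\delta)n$ nodes.*

*Then, against every adversary, both error probabilities of the Neighbor Ball Algorithm tend to 0.*

PROOF. *Type I error.* Condition on the dictionary and on $|X|\ge m$. Since $m=\omega(\log n)$, the conclusion of Lemma 2 holds whp. On that event we show that $W\ge1-\varepsilon$, whatever the adversary does.

Fix $A$ and $I$, and let $U=A\cup\bigcup_{i\in I}B(i,2\ell_i)$. Go through $I\cap X$ in order of decreasing $\ell_i$. Keep $i$ if $B(i,\ell_i)$ is disjoint from the balls kept so far. The kept balls are disjoint and each holds at least $M$ reports, so there are at most $|R|/M\le\gamma|X|$ of them.

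Every $i\in I\cap X$ is within distance $2\ell_{i'}$ of some kept $i'$. Thus $A$ and the doubled kept balls form a subset of $U$ that contains $X\cap(A\cup I)$. By Lemma 2,
$$|R\setminus(A\cup I)|\ge|X|\,\big(1-|U|/n-\varepsilon\big).$$
Since $(1+f)/|R|\ge1/|X|$, the expression minimized in step 3 is at least $1-\varepsilon$.

*Type II error.* The bound on the number of false positives gives
$$(1+f)\,|R\setminus X|/|R|\le f.\tag{7}$$
Under (b), take $A$ to be the ball containing $S_t$, and take $I=\emptyset$. Then $W\le f+(1-f-\delta)<1-\varepsilon$.

Under (a), put $\lambda=\ln(n/K)/(2C)$, which tends to infinity. Apply Theorem 1 conditionally on the source. Its bounds are linear in the expected size, so we may average them over the source. This gives
$$\mathbb E|F|=O\big(K(K/n)^{2c}\big)=o(m),\qquad\mathbb E\Big|\bigcup_{a\in F}B(a,5R_a)\Big|\le\sqrt{Kn}=o(n).$$

Consider the $J$ simulations from the true source. Let $A$ be the set of nodes infected by time $t'$ in at least $j=\lceil\eta J/2\rceil$ of them. We have $\eta\ge e^{-C\lambda}\ge n^{-1/2}$, so a Chernoff bound gives $A^*\subseteq A$ with probability at least $1-ne^{-\eta J/8}\to1$. The set $A$ is an initial segment of one of the orders, so $A\in\mathcal A$. Also
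$$\mathbb E|A|\le J\,\mathbb E|S_{t'}|/j\le2\sqrt{Kn}=o(n).$$

For $a\in F$, call $B(a,R_a)$ *heavy* if it contains at least $M$ nodes of $X$. Let $I$ be the set of nodes of $X$ that lie in heavy balls. By Theorem 1(i), whp
$$|X\setminus(A\cup I)|\le M|F|=o(m).$$
If $i$ lies in a heavy ball $B(a,R_a)$, then $\ell_i\le2R_a$, and so $B(i,2\ell_i)\subseteq B(a,5R_a)$. The volume term for this pair $(A,I)$ is therefore $o(1)$ whp. With (7), we conclude that whp $W\le f+o(1)<1-\varepsilon$. □

Condition (1) implies (b) with $\delta=(1-f)/2$. So, with any $\varepsilon<(1-f)/2$, the algorithm succeeds wherever Theorem 2 of [12] applies.

Condition (a) can be read in terms of a reporting probability. Suppose $|S_t|$ is of order $K$ in probability and each infected node reports independently with probability $q$. Then it suffices that $K=o(n)$, $qK=\omega(\log n)$ and $q\ge(K/n)^{c/2}$. In particular, $q$ may be polynomially small whenever $K/n$ is.

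We next give the converses. In both, the true reports are a uniformly random $m$-subset of $S_t$ under an epidemic, and of $V$ under a random sickness. (If $|S_t|<m$, all of $S_t$ reports.) We say that *detection is impossible* if some adversary makes the two error probabilities of every test sum to at least $1-o(1)$.

Both proofs extend the adversary of [12, Theorem 3]. Suppose the two sets of true reports, $X_0$ and $X_1$, can be coupled so that whp each has at most $fm$ nodes outside the other. Given either set, the adversary samples the other from the coupling, and presents $R=X_0\cup X_1$ whenever the budget allows. The two laws of $R$ are then within $o(1)$ in total variation, so detection is impossible.

**THEOREM 3.** *Fix $\alpha\in(0,1)$. Suppose that $|S_t|\ge\alpha n$ whp, $m\le\alpha n$ and $m\to\infty$. Then detection is impossible for every fixed $f>1-\alpha$.*

PROOF. Draw $X_0$ independently of $S_t$. Form $X_1$ by completing $X_0\cap S_t$ to size $m$ with uniformly random nodes of $S_t$. By symmetry, $X_1$ has the required law. By Chebyshev's inequality, $|X_0\cap S_t|\ge(\alpha-o(1))m$ whp, so the two sets differ in at most $fm$ places. □

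Thus sublinear size is needed if every $f<1$ is to be tolerated. The constant $1-f$ in (b) is also optimal. On a cycle at time $t=\alpha n/2$, the infected set has $(\alpha+o(1))n$ nodes and lies in a ball of size $(\alpha+o(1))n$, so Theorems 2 and 3 meet at $f=1-\alpha$.

For the second converse we use the graphs of Lubotzky, Phillips and Sarnak [10] and Morgenstern [15]. For every prime power $d$, there is an infinite family of connected, vertex-transitive, $(d+1)$-regular graphs with girth $\Omega(\log n)$, in which every adjacency eigenvalue other than $d+1$ has absolute value at most $2\sqrt d$. Put
$$H=\frac{d\ln d}{d-1}>1 .$$

**THEOREM 4.** *On these graphs, fix $0<b<a<1$ with $(H-1)(a-b)>1-a$. Let $t=a\ln n/(d-1)$ and $m=\lfloor n^b\rfloor$. Then $K=\Theta(n^a)$, and detection is impossible for every fixed $f>0$. Consequently, for $\Delta=d+1$, no test succeeds under condition (a) with an exponent $c>1/(H-1)$.*

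PROOF. Let the matrix $D_h$ count nonbacktracking walks of length $h$ in $G$. The standard expression for $D_h$ in Chebyshev polynomials of the adjacency matrix shows that
$$\|D_h\|\le2(h+1)d^{h/2}\quad\text{on vectors orthogonal to the constants.}\tag{8}$$
Its diagonal entries have a common value $N_h\le2d^h/n+2(h+1)d^{h/2}$, and $N_h=0$ when $h\ge1$ is less than the girth.

Run an SI process on the $(d+1)$-regular tree, and map the tree onto $G$ by a covering map that sends the root to $o$. Call the infected tree nodes *particles*, and let $\tau_x$ be the birth time of particle $x$. The number $Z_s$ of particles born by time $s$ is a pure birth process with rate $(d-1)Z_s+2$. Hence $Z_s$ has order $e^{(d-1)s}$ in mean and in probability, and its second moment is $O(e^{2(d-1)s})$.

Call the root *real*. Call any other particle real if its parent is real and no earlier real particle has the same image. The images of the real particles form the SI process on $G$.

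*Step 1: almost all particles are real.* A non-real particle has an ancestor $y$, possibly itself, with the same image as some particle $z$ born before $y$. So for $s\le t$, the expected number of non-real particles born by time $s$ is $O(e^{(d-1)s}\Sigma)$, where
$$\Sigma=\sum_{y\ne z\text{ with the same image}}\mathbb E\big[e^{-(d-1)\tau_y}\mathbf 1\{\tau_z<\tau_y\le t\}\big].$$

Group the pairs by their last common ancestor $g$, and by the distances $i\ge1$ and $i'\ge0$ from $g$ to $y$ and $z$. Each pair projects to a distinct closed nonbacktracking walk of length $i+i'$ that visits the image of $g$ at step $i'$. By transitivity, there are $N_{i+i'}$ such walks. Also $\sum_g\mathbb E[e^{-(d-1)\tau_g}\mathbf 1\{\tau_g\le t\}]=O(t)$. Therefore, with $\Gamma'$ an independent copy of $\Gamma$,
$$\Sigma\le O(t)\sum_{i\ge1,\,i'\ge0}N_{i+i'}\,\mathbb E\big[e^{-(d-1)\Gamma_i}\mathbf 1\{\Gamma'_{i'}\le\Gamma_i\le t\}\big].$$

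Write $h=i+i'$. The term $2d^h/n$ in the bound on $N_h$ contributes at most
$$\frac2n\sum_{i\ge1}d^i\,\mathbb E\big[e^{-(d-1)\Gamma_i}\mathbf 1\{\Gamma_i\le t\}\big]\sum_{i'\ge0}d^{i'}P(\Gamma_{i'}\le t)=O(tn^{a-1})$$
to the double sum. For the other term, bound the indicator by $e^{(d-1)(\Gamma_i-\Gamma'_{i'})/2}$, so that the expectation is at most $(2/(d+1))^h$. The contribution is then at most
$$\sum_{h\ge\text{girth}}2(h+1)^2\Big(\frac{2\sqrt d}{d+1}\Big)^h=n^{-\Omega(1)}.$$
Thus $\Sigma=o(1)$. In particular $K=\Theta(n^a)$.

*Step 2: most sampled particles lie in different branches.* The hypothesis is equivalent to $H(a-b)>1-b$. Choose $b'\in(b,a)$ and $\zeta\in(0,d-1)$ such that
$$(1-\zeta/d)\,H(a-b')>1-b'.\tag{9}$$
Put $s=b'\ln n/(d-1)$ and $u=t-s$. At time $s$ there are $Y=(d-1)Z_s+2$ *boundary edges*, directed from a particle to an uninfected child. The number $Y$ has order $n^{b'}$ in probability. Given the history at time $s$, the *branches* beyond these edges evolve independently with a common law. We measure depth in a branch from the head of its boundary edge.

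Draw $m$ particles independently and uniformly from those born by time $t$. Call a draw *good* if it lies in a branch, at depth at least $(d-\zeta)u$, and no earlier draw lies in that branch. Whp all but $o(m)$ draws are good, for three reasons:

- The fraction of particles born by time $s$ tends to 0 in probability.
- By (2), the expected number of particles of smaller depth in one branch is at most
$$\sum_{h<(d-\zeta)u}d^he^{(d-\zeta-1)u}(d-\zeta)^{-h}=o\big(e^{(d-1)u}\big),$$
because $(d-\zeta)\ln\frac d{d-\zeta}<\zeta$.
- By the second moment bound, the chance that two given draws share a branch is $O(n^{-b'})$ in probability, and $m=o(n^{b'})$.

*Step 3: good draws are nearly uniform.* Given the history at time $s$, the joint law of the branches and draws is invariant under permuting the branches and applying rooted automorphisms to them. Condition also on which draws are good and on their depths. The good draws then lie beyond distinct uniformly random boundary edges, at independent uniform positions of the given depths. Since $m/Y\to0$ in probability, we may take these edges to be independent after changing $o(m)$ draws.

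By Step 1, whp all but $o(Y)$ boundary edges have real tails. These edges project to distinct directed edges of $G$. After changing another $o(m)$ draws, we may take each starting edge to be uniform among them. The laws $\pi$ and $\pi'$ of the projected tail and head then have squared $\ell^2$ norm $O(n^{-b'})$ in probability.

The image of a good draw of depth $h$ is the endpoint of a uniform $h$-step nonbacktracking continuation of its starting edge. Subtracting the walks whose first step reverses that edge, and iterating, shows that this endpoint has law
$$d^{-h}\big(\pi'D_h-\pi D_{h-1}+\pi'D_{h-2}-\cdots\big),$$
where the sum ends with the term in $D_0$. By (8) and Cauchy–Schwarz, its total variation distance from the uniform law on $V$ is
$$O\big((h+1)\,d^{-h/2}\,n^{(1-b')/2}\big)$$
in probability. For $h\ge(d-\zeta)u$ we have $d^h\ge n^{(1-\zeta/d)H(a-b')}$, so by (9) this distance tends to 0, uniformly in $h$.

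Thus the images of the $m$ draws can be coupled with $m$ independent uniform nodes of $V$, with $o(m)$ disagreements whp. Whp all but $o(m)$ draws are real and distinct, and the images of the real draws are uniform on $S_t$. Discarding repetitions and non-real draws, and completing each sample uniformly to size $m$, gives a coupling of $X_0$ and $X_1$ that differ in $o(m)$ places whp. Detection is therefore impossible for every fixed $f>0$.

Finally, suppose $c>1/(H-1)$. Choose $c'\in(1/(H-1),c)$, put $b=a-c'(1-a)$, and take $a<1$ close enough to 1 that $b>0$. Then condition (a) holds with exponent $c$, but detection is impossible. □

These graphs also show the gain over (1). The depth estimate in Step 2 and the large girth imply that any valid speed bound in (1) is at least $d$. Balls of radius $(1+o(1))\log_dn$ contain almost every node [9, Corollary 2]. Hence (1) forces $t\le(1+o(1))\ln n/(d\ln d)$, and so $K\le n^{1/H+o(1)}$. For $d=5$ we have $1/H<1/2$.

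**Random False Positives:** Now let the false positives be $\lfloor f|X|\rfloor$ independent uniform nodes, with repetition allowed, as in [12]. They need not be a minority.

**THEOREM 5. [Random False Positives]** *Let $G$, $X$ and $m$ be as in Theorem 2. Fix any $f>0$ and $\varepsilon\in(0,1/(1+f))$. Suppose that condition (a) holds, or that for some fixed $\delta>\varepsilon$ the set $S_t$ lies whp in a ball with at most $(1/(1+f)-\delta)n$ nodes. Then both error probabilities of the Neighbor Ball Algorithm, run with $0$ in place of its parameter $f$, tend to 0.*

PROOF. Under a random sickness, the whole set $R$ is uniform given its size. The Type I argument of Theorem 2 therefore applies with $R$ in place of $X$.

Under an epidemic, replace (7) by $|R\setminus X|/|R|\le f/(1+f)$, and choose $A$ and $I$ as before. Whp this gives $W\le f/(1+f)+o(1)$ under (a), and $W\le1-\delta$ under the ball condition. Both bounds are below $1-\varepsilon$. □

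With $\delta=1/(2(1+f))$, this contains the guarantee of Theorem 4 of [12].

## 4. REFERENCES

[1] E. Arias-Castro, E. J. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 39(1):278–304, 2011.

[2] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

[3] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

[4] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

[5] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

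[7] J. Khim and P.-L. Loh. Permutation tests for infection graphs. arXiv:1705.07997.

[8] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.

[9] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 26:1190–1216, 2016. arXiv:1507.04725.

[10] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

[11] E. A. Meirom, C. Milling, C. Caramanis, S. Mannor, A. Orda, and S. Shakkottai. Localized epidemic detection in networks with overwhelming noise. arXiv:1402.1263.

[12] C. Milling, C. Caramanis, S. Mannor, and S. Shakkottai. Detecting epidemics using highly noisy data. In *Proc. ACM MobiHoc*, 2013.

[13] C. Milling, C. Caramanis, S. Mannor, and S. Shakkottai. Distinguishing infections on different graph topologies. arXiv:1309.6545.

[14] C. Milling, C. Caramanis, S. Mannor, and S. Shakkottai. Local detection of infections in heterogeneous networks. In *Proc. IEEE INFOCOM*, 2015.

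[15] M. Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *Journal of Combinatorial Theory, Series B*, 62:44–62, 1994.

[16] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. arXiv:1611.01723.

[17] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272, 1976.

[18] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.
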